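# Tight Competitive Bounds for Generalized Caching with Several Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized caching when a cache of size $k$ is divided into $m$ equal banks. A page must lie entirely in one bank, any bank can serve a request, and moving a page between banks costs as much as fetching it. With one bank, the optimal competitive ratio is $\Theta(\log k)$ for randomized algorithms and $\Theta(k)$ for deterministic ones. We show that a second bank raises both ratios exponentially. For arbitrary real page sizes (at least 1) and arbitrary costs, and for $2\le m\le k/C_0$ with $C_0$ an absolute constant, the optimal ratios are $\Theta(k\log m)$ and $m^{\Theta(k)}$. In the same range, a randomized lower bound of $\Omega(k)$ holds even in the bit and fault models. The randomized upper bound comes from a new, exponential-time, $O(n\log q)$-competitive algorithm for chasing subsets of a weighted Hamming space with $n$ coordinates and $q$ symbols. In contrast, if moves between banks are free, knapsack cover inequalities give a ratio of $O((m+\log k)\log k)$.

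## 1 Introduction

Large caches are seldom made of one piece. A web cache is spread over several machines, and a collection of models over several accelerators. If all pages have the same size, this division is immaterial, since any free slot is as good as any other. Once sizes differ, the cache may have enough free space for a page although no single part of it does. An algorithm must then decide where to put pages as well as which ones to evict. We ask how much this second decision costs.

In the *generalized caching problem with $m$ banks*, the cache consists of $m$ banks of capacity $k/m$ each. Page $p$ has a real size $w_p\in[1,k/m]$ and a cost $c_p\ge1$. A page resides in at most one bank, and the sizes in a bank may not add up to more than its capacity. At time $t$ a page $p_t$ is requested, and it must be present in some bank. *Loading* $p$ into a bank costs $c_p$, whether it comes from outside or from another bank. Evictions are free. The online algorithm is compared with an offline algorithm that has the same banks.

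We consider the three usual cost models. Costs are arbitrary in the *general model*, $c_p=w_p$ in the *bit model*, and $c_p=1$ in the *fault model*.

### 1.1 Previous Work

The case $m=1$ is well understood. For uniform pages, the optimal ratio is $k$ for deterministic algorithms [19] and $\Theta(\log k)$ for randomized ones [13]. For arbitrary sizes and costs, deterministic $O(k)$-competitive algorithms were given by Cao and Irani [8] and Young [21]. Irani [15] obtained a randomized ratio of $O(\log^2k)$ in the bit and fault models. Bansal, Buchbinder and Naor [2] improved this to $O(\log k)$, and obtained $O(\log^2 k)$ in the general model, by rounding online an LP with knapsack cover inequalities [9]. Adamaszek et al. [1] then obtained $O(\log k)$ in the general model.

Divided caches have been studied with unit-size pages and explicit restrictions on placement. In companion caching [17], the type of a page limits where it can be stored. In paging with heterogeneous slots [10], a request names the slots that may serve it. Vaze and Moharir [20] match simultaneous requests to different caches. Our banks are identical and our requests name only a page, so every restriction comes from the sizes. Non-linear paging [11] allows general rules for which sets of pages fit, but does not charge for rearranging them. We know of no earlier analysis of the problem considered here.

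Our problem is a metrical task system [5]. On $N$ states, such systems admit a deterministic ratio of $O(N)$ [5] and a randomized ratio of $O(\log^2N)$ [7, 12], and the latter cannot be improved in general [6]. On weighted Hamming spaces with $n$ coordinates and $q$ symbols, this gives $O(n^2\log^2q)$. These spaces also underlie the generalized $n$-server problem on uniform metrics [3]. For that problem, Hwang [14] recently proved the bounds $\Theta(n\log n)$ with unit weights and $\exp(\Theta(n))$ with arbitrary weights, when $q$ is unrestricted.

### 1.2 Results and techniques

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $2\le m\le k/C_0$, the optimal competitive ratio of generalized caching with $m$ banks is:*

- *$\Theta(k\log m)$ for randomized algorithms in the general model.*
- *$m^{\Theta(k)}$ for deterministic algorithms in the general model.*
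- *Between $\Omega(k)$ and $O(k\log m)$ for randomized algorithms in the bit and fault models.*

*The lower bounds use only page sizes between 1 and 2.*

In particular, cutting a cache in half raises the randomized ratio from $\Theta(\log k)$ to $\Theta(k)$ in all three models. The cause is the cost of moving pages between the halves, as the next result shows.

**Theorem 2.** *If moving a cached page to another bank is free, then there is a randomized $O((m+\log k)\log k)$-competitive algorithm in the general model.*

We make no claim of polynomial running time. Our lower bounds use finely tuned sizes: in a suitable unit, they are integers with $\mathrm{poly}(k)$ bits. When $k/m$ is bounded, $O(\log k)$ bits suffice.

**The Algorithms.** We first restrict attention to a changing set of at most $2k$ pages. A cache state is then a word with one symbol per page, and a request specifies a set of permitted words. We give an $O(n\log q)$-competitive algorithm for chasing arbitrary sets in a weighted Hamming space, which also handles the insertion and deletion of coordinates (Theorem 3). This removes the square from the general bound for task systems, for all weights.

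The algorithm applies exponential weights to the work function at many scales. Exponential weights were used for task systems by Blum and Burch [4]. Sampling a path through a multiscale graph, and unfolding the graph into a tree for the analysis, appears in the work of Ebrahimnejad and Lee [12]. Our new ingredients are a separate schedule of penalties for each coordinate, and a perturbation argument which shows that rare, expensive paths contribute little to the amortized cost.

**The Lower Bounds.** By requesting a set of total size $k$ many times, the adversary forces the algorithm to pack it perfectly. As in NP-hardness proofs for partition problems, a perfect packing can encode a system of linear equations. We use such equations to confine the algorithm to an error-correcting code, so that each wrong guess forces it to move $\Omega(k)$ pages. In the general model we then eliminate codewords one at a time, following Bienkowski, Jeż and Schmidt [3]. In the bit and fault models the adversary cannot afford this, and we instead build an expander code [18] into a single set of pages.

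## 2 Preliminaries

All caches start empty. We write $w(S)$ for the total size of a set $S$ and $\mathrm{OPT}$ for the optimal offline cost. An algorithm is $c$-competitive if its expected cost on every fixed sequence is at most $c\cdot\mathrm{OPT}$ plus a constant independent of the sequence.

### 2.1 Reduction to a chasing problem

Fix $n\ge1$ and $\Sigma=\{0,\ldots,q-1\}$ with $q\ge2$. In the *chasing problem* there is a set $V$ of at most $n$ coordinates, initially empty. Coordinate $i$ has a positive integer weight $c_i$. The algorithm occupies a point of $\Sigma^V$, and moving from $x$ to $y$ costs
$$d(x,y)=\sum_{i\in V}c_i\,[x_i\ne y_i].$$
Three kinds of operations arrive online.

- An *insertion* adds a coordinate. Its initial value is 0 for the online algorithm, while the offline algorithm chooses it freely.
- A *deletion* removes a coordinate, at no cost.
- A *request* is a nonempty set $A\subseteq\Sigma^V$, to which the algorithm must move.

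Let $\mathrm{OFF}$ be the optimal offline cost and $G$ the total weight of all insertions.

**Theorem 3.** *The chasing problem has a deterministic online algorithm of cost at most $q^n(\mathrm{OFF}+G)$, and a randomized online algorithm of expected cost $O(n\log q)\cdot(\mathrm{OFF}+G)$.*

We first show that this gives the upper bounds of Theorem 1. Round the page costs up to integers, losing a factor of at most 2. Let $n=2\lfloor k\rfloor$ and $q=m+1$.

Young's deterministic algorithm [21] for unit-size pages, with $n$ slots, pays at most $n/(n-h+1)$ times the optimum with $h$ slots. Simulate it on our requests, ignoring sizes, and let $V$ be its cache. The offline banks never hold more than $\lfloor k\rfloor$ pages, so $G\le2\,\mathrm{OPT}$.

A point of $\Sigma^V$ assigns a bank to each page of $V$, with 0 meaning that the page is absent. At time $t$, after updating $V$, request the set of assignments that respect the capacities and give $p_t$ a bank. Then arrange the real cache according to the resulting point. The loading cost is at most the distance moved.

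Restricting the optimal caching solution to $V$ gives an offline chasing solution. Each of its coordinate changes is a load or an eviction, and each eviction follows a load of the same page. Hence $\mathrm{OFF}\le2\,\mathrm{OPT}$, and Theorem 3 gives the ratios $O((m+1)^{2k})$ and $O(k\log m)$.

### 2.2 The work function

Let $f(x)$ be the least offline cost of serving the operations so far and ending at $x$. An insertion, a deletion and a request replace $f$, respectively, by
$$f'(x,\sigma)=f(x),\qquad f'(x)=\min_{\sigma\in\Sigma}f(x,\sigma),\qquad f'(x)=\min_{y\in A}\big(f(y)+d(x,y)\big).$$
The function $f$ is nonnegative, integral and 1-Lipschitz. A request satisfies $f'\ge f$, with equality on $A$.

For each $x$, let $\rho_f(x)$ minimize $f(y)$ among the points $y$ with $f(x)=f(y)+d(x,y)$. Ties are broken by a fixed rule.

**Observation 4.** *After a request $A$, we have $\rho_{f'}(x)\in A$ for every $x$. Moreover,*
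$$\sum_{\text{requests}}\ \sum_x\big(f'(x)-f(x)\big)\le q^n(\mathrm{OFF}+G).\tag{1}$$

*Proof.* Let $y=\rho_{f'}(x)$, and choose $z\in A$ with $f'(y)=f'(z)+d(y,z)$. The triangle inequality and the Lipschitz property give $f'(x)=f'(z)+d(x,z)$. The choice of $y$ now forces $y=z$.

For (1), consider the average value of $f$. It starts at 0, is unchanged by insertions, and drops by at most $c_i$ when $i$ is deleted. It ends at a value of at most $\mathrm{OFF}+\sum_{i\in V}c_i$. So its total increase during requests is at most $\mathrm{OFF}+G$. □

**The Deterministic Algorithm.** We use the classical work function argument (cf. [5]). On a request, move from the current point $x$ to $x'=\rho_{f'}(x)$. This costs
$$\big(f'(x)-f(x)\big)-\big(f'(x')-f(x)\big).$$
The work function at the algorithm's position starts at 0, stays nonnegative, and does not increase on insertions or deletions. Hence the terms $f'(x')-f(x)$ have a nonnegative sum, and (1) bounds the total cost. This proves the deterministic part of Theorem 3.

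## 3 A Randomized Algorithm for the Chasing Problem

**Informal Algorithm Description.** We choose a point in stages, at geometrically decreasing temperatures. Coordinate $i$ first receives a value when the temperature is about $c_i/\log q$. Later stages may revise this value, but pay a penalty that grows from stage to stage. A revision is therefore cheaper if made one stage earlier, which makes late revisions rare. We will show that each coordinate contributes only $O(\log q)$ to the competitive ratio.

**Formal Algorithm Description.** Let $L=8\ln q$, and let $\theta_j=2^jq^{-2n}/(8L)$ for $j\ge0$. The *height* $h_i$ of coordinate $i$ is the largest $j$ with $8L\theta_j\le c_i$. Define penalties by
$$a_{i,h_i}=0,\qquad a_{i,j}=a_{i,j+1}+L(h_i-j)\theta_{j+1}\quad(0\le j<h_i).$$
Since $\sum_{r\ge1}r2^{1-r}=4$, we have
$$a_{i,0}\le c_i/2,\qquad c_i/\theta_j\le16L\cdot2^{h_i-j}.\tag{2}$$

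Let $X_j$ be the set of assignments to the coordinates of height at least $j$, so that $X_0=\Sigma^V$. For $x\in X_{j+1}$ and $y\in X_j$, put
$$d_j(x,y)=\sum_{i:\,h_i>j}a_{i,j}[x_i\ne y_i].$$
Given any real function $f$ on $\Sigma^V$, let $F_0=f$ and define
$$F_{j+1}(x)=-\theta_j\ln\sum_{y\in X_j}e^{-(F_j(y)+d_j(x,y))/\theta_j},\qquad Q_j(x,y)=e^{(F_{j+1}(x)-F_j(y)-d_j(x,y))/\theta_j}.\tag{3}$$
Above the largest height, $X_j$ is a single point and $F_j$ is a constant $\Phi$ independent of $j$. Following the restrictions of a minimizer of $f$ through (3) shows that $\Phi\le\min f$.

A random *chain* $(x^0,x^1,\ldots)$ is drawn from the top down, with $x^j$ distributed as $Q_j(x^{j+1},\cdot)$. The algorithm maintains a chain with this distribution for the current work function $f$, and occupies the point $\rho_f(x^0)$. By Observation 4, it serves every request. When the distribution changes, the new chain is drawn conditionally on the old one, using the couplings described below.

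**Two Identities.** A *node of level $j$* is a sequence $u=(x^j,x^{j+1},\ldots)$. As $\theta_{l+1}=2\theta_l$, its probability $P(u)$ satisfies
$$\ln P(u)=-\frac{F_j(x^j)}{\theta_j}+\sum_{l>j}\frac{F_l(x^l)}{\theta_l}-\sum_{l\ge j}\frac{d_l(x^{l+1},x^l)}{\theta_l}.\tag{4}$$
If $f$ or the penalties depend on a parameter, then differentiating (3) gives
$$\dot F_{j+1}(x)=\sum_yQ_j(x,y)\big(\dot F_j(y)+\dot d_j(x,y)\big).\tag{5}$$

### 3.1 Late revisions

For $j<h_i$, let $E_{ij}$ be the event $x_i^j\ne x_i^{j+1}$. For $j=h_i$, let $E_{ij}$ be the sure event. Whenever $i$ and $j$ are given, we write $r=h_i-j$.

**Lemma 5.** *Let $j<h_i$. Suppose the single penalty $a_{i,j}$ is lowered by some $t\in[0,Lr\theta_{j+1}/2]$. Then, in the resulting system, $\Pr[E_{ij}\mid x^{j+2}=x]\le q^{-3r}$ for every $x$.*

*Proof.* Fix $y\in X_{j+1}$ and a symbol $\sigma\ne y_i$. Let $y'$ be $y$ with coordinate $i$ set to $\sigma$, and let $\pi=\Pr[x_i^j=\sigma\mid x^{j+1}=y]$. In the sum defining $F_{j+1}(y')$, keep only the points whose coordinate $i$ is $\sigma$. This gives
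$$e^{-F_{j+1}(y')/\theta_j}\ge\pi\cdot e^{(a_{i,j}-t)/\theta_j}\cdot e^{-F_{j+1}(y)/\theta_j}.$$
Take square roots, and use $\sqrt\pi\ge\pi$ and $d_{j+1}(x,y')\le d_{j+1}(x,y)+a_{i,j+1}$. We obtain
$$Q_{j+1}(x,y')\ge e^{(a_{i,j}-a_{i,j+1}-t)/\theta_{j+1}}\cdot\pi\,Q_{j+1}(x,y)\ge q^{4r}\cdot\pi\,Q_{j+1}(x,y).$$
Now sum over $y$ and $\sigma$. The left side sums to $q-1$, and the right side to $q^{4r}\Pr[E_{ij}\mid x^{j+2}=x]$. □

This alone does not bound the cost, since a request may raise $f$ mostly at the ends of rare chains. We therefore use a second system, in which those chains are more likely. For $j<h_i$, let $\Phi^{ij}$ be the value of $\Phi$ when $a_{i,j}$ is lowered by $Lr\theta_{j+1}/2$. For $j=h_i$, let $\Phi^{ij}=\Phi$.

**Lemma 6.** *For $j\le h_i$ we have $0\le\Phi-\Phi^{ij}\le c_i$. If $f$ changes at a rate $\dot f\ge0$, then*
$$\mathbb E\big[\dot f(x^0)\,\mathbf 1_{E_{ij}}\big]\le4^{-r}\,\dot\Phi^{ij}.$$

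*Proof.* By (5), $\dot\Phi=\mathbb E[\dot f(x^0)]$, which settles the case $r=0$. Let $r\ge1$ and $t=Lr\theta_{j+1}/2$, and lower $a_{i,j}$ continuously by $t$.

The functions $F_l$ with $l\le j$ do not change. For $l>j$, by (5), $F_l(x)$ falls at rate $\Pr[E_{ij}\mid x^l=x]$. Thus $F_{j+1}$ falls by at most $t$. By Lemma 5, each $F_l$ with $l\ge j+2$, and hence also $\Phi$, falls by at most
$$t\,q^{-3r}=4r\ln q\cdot q^{-3r}\,\theta_{j+1}\le\theta_{j+1}\le c_i.$$
This proves the first claim.

By (4), the logarithm of the probability of any chain in $E_{ij}$ rises by at least
$$\frac t{\theta_j}-\frac t{\theta_{j+1}}-\sum_{l\ge j+2}\frac{\theta_{j+1}}{\theta_l}=4r\ln q-1\ge r\ln4.$$
The second claim follows, since $\dot\Phi^{ij}$ is the expectation of $\dot f(x^0)\ge0$ in the modified system. □

### 3.2 Bounding the cost

Below, sums over $i,j$ range over $i\in V$ and $0\le j\le h_i$. Let $\Lambda=\sum_{i,j}c_i\Pr[E_{ij}]$. By Lemma 5 with $t=0$, coordinate $i$ contributes at most $2c_i$ to $\Lambda$. We use the potential
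$$\Psi=\Lambda+64Ln\,\Phi-32L\sum_{i,j}2^{-r}\big(\Phi-\Phi^{ij}\big).$$

**Lemma 7.** *If $f$ is replaced by a function $f'\ge f$ on the same coordinates, the two chains can be coupled so that $x^0$ moves an expected distance of at most $\Delta\Psi$.*

*Proof.* The nodes form a tree, rooted just above the largest height, whose leaves are the chains. Give the edge above a node $u$ of level $j$ the length
$$\ell(u)=\sum_{i:\,h_i\ge j}c_i\mathbf 1_{E_{ij}},$$
which is determined by $u$. Then $\Lambda=\sum_u\ell(u)P(u)$.

Suppose the endpoints $x^0$ of two chains differ in coordinate $i$. Then, below their lowest common node, either $i$ receives its first value or one of the chains revises it. So the tree distance between two chains is at least the distance between their endpoints.

Two distributions $P,P'$ on the leaves of a tree can be coupled at expected distance $\sum_u\ell(u)|P'(u)-P(u)|$. This quantity equals
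$$\Delta\Lambda+2\sum_u\ell(u)\big(P(u)-P'(u)\big)_+.\tag{6}$$

Move linearly from $f$ to $f'$. By (5), $\dot F_l(x)=\mathbb E[\dot f(x^0)\mid x^l=x]\ge0$ for all $l$. So, for a node $u$ of level $j$, (4) gives
$$-\dot P(u)\le\frac{P(u)}{\theta_j}\,\mathbb E[\dot f(x^0)\mid u].$$
Using (2) and Lemma 6, we get
$$\sum_u\ell(u)\big(-\dot P(u)\big)_+\le\sum_{i,j}\frac{c_i}{\theta_j}\,\mathbb E\big[\dot f(x^0)\mathbf 1_{E_{ij}}\big]\le16L\sum_{i,j}2^{-r}\dot\Phi^{ij}.$$
Integrating, (6) is at most $\Delta\Lambda+32L\sum_{i,j}2^{-r}\Delta\Phi^{ij}$. This is at most $\Delta\Psi$, because $\sum_{i,j}2^{-r}\le2n$ and $\Delta\Phi\ge0$. □

**Lemma 8.** *Suppose a coordinate $p$ is added, and $f$ does not depend on it. Then the new chain is distributed as the old chain together with an independent chain for $p$, and $-96Ln\,c_p\le\Delta\Psi\le2c_p$.*

*Proof.* By induction on $j$, each sum in (3) is the old sum multiplied by a factor that does not depend on $x$. The kernels $Q_j$ factor accordingly. The value $\Phi$ falls by an amount between 0 and $\sum_{j\le h_p}\theta_j\ln q\le c_p$, and every $\Phi^{ij}$ with $i\ne p$ falls by the same amount.

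The remaining changes in $\Psi$ are the terms belonging to $p$. These add between 0 and $2c_p$ to $\Lambda$. By Lemma 6, they subtract between 0 and $32Lc_p$ through the last sum. □

*Proof.* (Theorem 3, randomized part.) We first bound the expected movement of $x^0$.

- For a request we use Lemma 7. The movement is at most $\Delta\Psi$.
- For the insertion of $p$ we use Lemma 8. The movement is at most $c_p\le\Delta\Psi+O(Ln\,c_p)$.
- For the deletion of $p$, first raise $f(x,\sigma)$ to $\min_{\sigma'}f(x,\sigma')+c_p$ using Lemma 7. This is an increase because $f$ is 1-Lipschitz. Next subtract $c_p$ from $f$, which preserves the distribution and lowers $\Psi$ by $64Ln\,c_p$. Finally drop $p$, reversing Lemma 8. The movement is at most $\Delta\Psi+O(Ln\,c_p)$.

Initially $\Psi=0$, and at the end $\Psi\le2G+64Ln\cdot\mathrm{OFF}$. So $x^0$ moves an expected distance of $O(Ln)(\mathrm{OFF}+G)$.

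It remains to pass from $x^0$ to $\rho_f(x^0)$. Let $y'=\rho_f(y)$ and $\lambda=d(y,y')$. Then $f(y)=f(y')+\lambda$, while $d_0(x,y')\le d_0(x,y)+\lambda/2$ by (2). Hence $Q_0(x,y)\le e^{-\lambda/(2\theta_0)}$ for every $x$. Since $\lambda e^{-\lambda/(2\theta_0)}\le\theta_0$, we get
$$\mathbb E\,d\big(x^0,\rho_f(x^0)\big)\le q^n\theta_0\le q^{-n}.$$
Each operation therefore costs at most $2q^{-n}$ more, in expectation, than the movement of $x^0$. A request that leaves $f$ unchanged causes no movement at all. By (1) and the integrality of $f$, there are at most $2G+q^n(\mathrm{OFF}+G)$ other operations. The extra cost is thus $O(\mathrm{OFF}+G)$. □

## 4 Lower Bounds

Let $B=k/m$ and $b=\lfloor B\rfloor-1$. By the choice of $C_0$, we may assume that $b$ exceeds any fixed constant. We describe each page by an integer vector, called its *signature*. The next lemma turns signatures into sizes.

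**Lemma 9.** *Let $Z$ be a finite set of signatures, and let $\tau$ be an integer vector. There are sizes $w(z)\in(1,2)$, $z\in Z$, with the following property. Consider any $mb$ pages whose signatures sum to $m\tau$. An assignment of all these pages to the banks is feasible if and only if every bank receives $b$ pages whose signatures sum to $\tau$.*

*Proof.* At most $|Z|^b$ vectors $v\ne\tau$ are sums of $b$ signatures. Choose a linear form $\phi$ with $\phi(v-\tau)\ne0$ for all of them. By a union bound, random coefficients from $\{0,\ldots,|Z|^b\}$ succeed with positive probability. Let $K=1+(b+1)\max_{z\in Z}|\phi(bz-\tau)|$, and set
$$w(z)=\frac Bb\Big(1+\frac{\phi(bz-\tau)}K\Big).$$
Then $1\le B/(b+1)<w(z)<2$. No bank holds more than $b$ pages, so a feasible assignment gives exactly $b$ to each.

A bank whose $b$ signatures sum to $v$ has load $B(1+\phi(v-\tau)/K)$. The numbers $\phi(v-\tau)$ sum to zero over the banks. So the assignment is feasible exactly when all of them vanish, that is, when $v=\tau$ in every bank. □

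In units of $B/(bK)$, the sizes and the capacity are integers of value at most $bK$. In both constructions below, $|Z|$ and the $\ell_1$-norms of the signatures are at most $k2^{O(b)}$. Hence $\log K=O(b^2+b\log k)$, which gives the bounds on precision stated in Section 1.2.

A *pass* over a set of pages requests each of them once. An algorithm that loads nothing during a pass must hold the whole set when the pass begins.

We will describe one *phase* of a random input and analyze a deterministic algorithm from an arbitrary state. Independent repetitions make additive constants irrelevant, and Yao's principle then gives the randomized bounds.

### 4.1 The General Cost Model

Let $s=\lfloor b/3\rfloor$ and $N=ms=\Theta(k)$. We use basis vectors $\mathbf e_1,\ldots,\mathbf e_N,\mathbf g,\mathbf h$ and the target $\tau=s(\mathbf g+\mathbf h)$. Let $R\le R'$ be large integers, to be chosen later. The pages are as follows. (Multiplying all costs by $R'$ makes them at least 1.)

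- There are $N$ *main pages* of cost 1. Main page $i$ has signature $\mathbf e_i+\mathbf h$.
- There is one *token*, of cost $1/R$ and signature $\mathbf g$.
- Each set $S$ of $s$ main pages has its own *helpers*, of cost $1/R'$. They comprise a *shadow* of each main page $i$, with signature $-\mathbf e_i+[i\in S]\,\mathbf g$, together with $N-s-1$ pages of signature $\mathbf g$ and $mb-3N+s$ pages of signature 0.

Let $W_S$ consist of the main pages, the token and the helpers of $S$. It has $mb$ pages, whose signatures sum to $m\tau$.

**Lemma 10.** *A placement of the main pages and the token extends to a packing of $W_S$ if and only if every bank holds $s$ main pages and the bank of the token does not hold all of $S$.*

*Proof.* Apply Lemma 9. Coordinate $\mathbf h$ forces $s$ main pages into each bank, and coordinate $\mathbf e_i$ forces page $i$ to share a bank with its shadow. A bank holding $S$ gets $s\mathbf g$ from its shadows, so it cannot also hold the token.

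Conversely, put each shadow with its main page. Together with the token, they contribute at most $s$ to coordinate $\mathbf g$ in every bank. The helpers of signature $\mathbf g$ bring this to exactly $s$ everywhere. Each bank now has at most $3s\le b$ pages, and the remaining helpers fill it. □

Let $\Pi$ be the set of unordered partitions of the main pages into $m$ parts of size $s$. We build a request sequence that confines the algorithm to a given set $A\subsetneq\Pi$.

- A *test of $S$* consists of $R'$ passes over $W_S$.
- A *round against $\pi\in\Pi$* tests each part of $\pi$.
- A *sweep* consists of $R$ consecutive rounds against each $\pi\in\Pi\setminus A$.
- The *block for $A$* consists of $N$ sweeps.

**Lemma 11.** *For suitable $R$ and $R'$, the following hold for every $A\subsetneq\Pi$.*

1. *An algorithm that pays less than $N$ during the block for $A$ holds the main pages in a partition from $A$ at some moment of the block.*
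2. *An offline algorithm holding the main pages in a partition $\sigma\in A$ can serve the block without moving them, at cost at most $1/|\Pi|$.*

*Proof.* For the first claim, take a sweep that costs less than 1. No main page is loaded during it. So all main pages are cached at its start, and none appears in a different bank during the sweep.

Fix $\pi\notin A$. In one of the $R$ rounds against $\pi$, the token is not loaded, so it too has a fixed bank. Each test in this round contains a pass without loads. By Lemma 10, the main pages form a partition in $\Pi$, and the part in the token's bank is not a part of $\pi$. The partition therefore differs from every $\pi\notin A$.

For the second claim, before the rounds against $\pi$, put the token with a part of $\sigma$ that is not a part of $\pi$. By Lemma 10, each test can then be served by loading its helpers once. The total cost is at most $N|\Pi|(1/R+Rmk/R')$. Choose first $R$ and then $R'$ large enough. □

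**A Code of Partitions.** The distance between two partitions is the least number of main pages that must change banks to turn one into the other. Arranging the main pages in $s$ rows of length $m$, and permuting every row but the first, shows that
$$|\Pi|\ge(m!)^{s-1}\ge m^{N/4}.$$
Let $H$ denote binary entropy. The number of partitions within distance $N/50$ of a given one is at most
$$2^{H(1/50)N}\,m^{N/50}\le m^{N/6}.$$
A greedy choice gives a set $\mathcal C\subsetneq\Pi$ of $M\ge m^{N/12}$ partitions at pairwise distances greater than $N/50$.

**The Phase.** Order $\mathcal C$ as $\pi_1,\ldots,\pi_M$. For $j=1,\ldots,M$, issue the block for $A_j=\{\pi_j,\ldots,\pi_M\}$. The offline algorithm uses $\pi_M$ throughout and pays at most $N+1$.

Consider a block $j<M$. Either the online algorithm pays at least $N$ in it, or there is a first partition $\sigma_j\in A_j$ that it holds during the block. If $\pi_j=\sigma_j$, then Lemma 11, applied to block $j+1$, shows that it pays at least $N/50$ in these two blocks.

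Against a deterministic algorithm, choose $\pi_j=\sigma_j$ after block $j$ whenever $\sigma_j$ exists. Each block is counted at most twice, so the algorithm pays at least $(M-1)N/100$. Its ratio is $m^{\Omega(k)}$.

For the randomized bound, choose the order uniformly at random. Given the requests up to the end of block $j$, the partition $\pi_j$ is uniform in $A_j$. The expected online cost is therefore at least
$$\frac N{100}\sum_{j=1}^{M-1}\frac1{M-j+1}=\Omega(N\log M).$$
The ratio is $\Omega(k\log m)$, which completes the first two parts of Theorem 1.

### 4.2 The Bit and Fault Models

Helpers are no longer cheap. We therefore encode an entire code in one set of pages, and change only a few pages at each step. All sizes lie in $(1,2)$, so in both models it suffices to count loads.

Let $D=\lfloor(b-1)/2\rfloor$, $\mu=\lfloor m/2\rfloor$ and $\delta=1/100$. By [16], there is a $D$-regular bipartite multigraph with $\mu$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}$. Its edge set $E$ has size $N=\mu D=\Theta(k)$. If $m$ is odd, add an isolated vertex.

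Given integer labels $\alpha_e$ on the edges, the *profile* of an orientation assigns to each vertex the sum of the labels of its incoming edges.

**Lemma 12.** *There are labels and a profile such that the set $\mathcal C$ of all orientations with this profile has two properties.*

1. *Any two members of $\mathcal C$ differ on at least $\delta^2N/2$ edges.*
2. *There is a set $I$ of at least $N/10$ edges such that every orientation of $I$ extends to a member of $\mathcal C$.*

*Proof.* The number of nonzero vectors in $\{-1,0,1\}^D$ with at most $\delta D$ nonzero entries is at most $2^{(H(\delta)+\delta)D}<2^{D/10}$. By a union bound, some $\alpha\in\{1,\ldots,\lceil2^{D/10}\rceil\}^D$ is orthogonal to none of them. Split $E$ into $D$ perfect matchings, and give the label $\alpha_l$ to the edges of the $l$th matching.

Suppose two orientations with the same profile differ on a set $J\ne\emptyset$. By the choice of $\alpha$, every vertex that meets $J$ meets more than $\delta D$ of its edges. Let $v$ be the larger of the numbers of such vertices on the two sides. As in [18], the expander mixing lemma gives
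$$\delta Dv\le|J|\le Dv^2/\mu+2\sqrt D\,v.$$
For large $D$ this implies $v\ge\delta\mu/2$, and so $|J|\ge\delta^2N/2$.

For large $D$, the sum at a vertex takes at most $2^{D/8}$ values. There are thus at most $2^{N/4}$ profiles, and one of them is shared by at least $2^{3N/4}$ orientations. This number exceeds $\sum_{l\le N/10}\binom Nl$, so the Sauer–Shelah lemma gives the set $I$. □

**The Pages.** We use a basis vector $\mathbf f_e$ for each edge $e$, a basis vector $\mathbf t_a$ for each vertex $a$, and two more basis vectors $\mathbf g,\mathbf h$. The target is $\tau=\mathbf h$. Let $E'\subseteq E$, and let $\sigma$ be the profile of some orientation of $E'$. The set $W(E',\sigma)$ contains:

- For each $e\in E'$, a *head page* of signature $\mathbf f_e+\alpha_e\mathbf g$ and a *tail page* of signature $\mathbf f_e$.
- For each vertex $a$, the first $b_a=b-1-\deg_{E'}(a)\ge D$ pages from a fixed list of *frame pages* of signature $\mathbf t_a$.
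- For each vertex $a$, an *anchor* of signature $\mathbf h-\sigma_a\mathbf g-b_a\mathbf t_a-\sum_{e\in E':\,a\in e}\mathbf f_e$.

Anchors with the same signature are the same page. The set has $mb$ pages, whose signatures sum to $m\tau$.

By Lemma 9, each bank of a packing holds one anchor. If this is the anchor of $a$, then the bank also holds the frame pages of $a$ and one page of each edge of $E'$ at $a$. The labels of its head pages sum to $\sigma_a$. Conversely, every such assignment is a packing. So, up to naming the banks, the packings of $W(E',\sigma)$ are the orientations of $E'$ with profile $\sigma$.

**The Phase.** Write $I=\{e_1,\ldots,e_{|I|}\}$, and orient these edges independently and uniformly at random. Let
$$W_j=W\big(E\setminus\{e_1,\ldots,e_j\},\,\sigma^j\big),$$
where $\sigma^j$ is the profile of $\mathcal C$ minus the contributions of $e_1,\ldots,e_j$. The packings of $W_j$ correspond to the members of $\mathcal C$ that agree with the first $j$ random choices. For $j=0,\ldots,|I|$, block $j$ consists of $N$ passes over $W_j$.

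The offline algorithm follows a member of $\mathcal C$ that agrees with all the choices. After loading $W_0$, it loads two anchors and two frame pages per block. It makes $O(k)$ loads in total.

Now consider the online algorithm in blocks $j-1$ and $j$. Unless it makes $N$ loads in block $j-1$, it holds $W_{j-1}$ at some first moment of that block. This defines some $x\in\mathcal C$, independently of the random orientation of $e_j$. With probability $1/2$, that orientation disagrees with $x$.

In this case, the algorithm either makes $N$ loads in block $j$ or reaches a packing given by some $x'\ne x$. The orientations $x$ and $x'$ differ on at least $\delta^2N/2-1$ edges of $E\setminus\{e_1,\ldots,e_j\}$. For each such edge, the head page is separated from the frame pages with which it shared a bank. So either that head page or at least $D$ frame pages have changed banks. The frame pages of one vertex are charged by at most $D$ edges, so at least $\delta^2N/2-1$ loads occur.

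Summing over $j$, and counting each block at most twice, the expected number of loads is at least
$$\frac{|I|}4\Big(\frac{\delta^2N}2-1\Big)=\Omega(k^2).$$
The ratio is $\Omega(k)$, which completes the proof of Theorem 1.

## 5 Free Moves Between Banks

We prove Theorem 2 by adapting the method of [2]. Say that a set of pages *fits* if it can be packed into the banks. The new point is the demand in the knapsack cover inequality. We replace the excess size of a set by the least size that must be removed for it to fit.

Let $U=\lfloor\log_2k\rfloor$, and let $S_i$ be the set of pages with $2^i\le w_p<2^{i+1}$, for $0\le i\le U$. We use the following known rounding result.

**Lemma 13** (Bansal, Buchbinder and Naor [2, Section 4.2])**.** *Given values $y_p\in[0,1]$ that change online, one can maintain a random set $Y$ of pages with $\Pr[p\in Y]=y_p$, such that always $|Y\cap S_i|\ge\lfloor\sum_{p\in S_i}y_p\rfloor$ for every $i$. The expected total cost of the pages entering and leaving $Y$ is at most a constant times the sum, over all changes, of $\sum_pc_p|\Delta y_p|$.*

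*Proof.* (Theorem 2.) Let $\gamma=2(U+m+2)$. Each page requested so far has a variable $x_p\in[0,1/\gamma]$, which is reset to 0 whenever $p$ is requested. Put $y_p=\gamma x_p$ and $S=\{p:y_p<1\}$.

**The Fractional Algorithm:** Suppose that $S$ does not fit at time $t$. Let $T\subseteq S\setminus\{p_t\}$ be a set of least total size such that $S\setminus T$ fits. Put $\alpha_p=\min\{w_p/w(T),1\}$ for $p\in S\setminus\{p_t\}$, and $\alpha_p=0$ for all other pages. In every feasible cache containing $p_t$, the missing pages of $S$ have total size at least $w(T)$. Their coefficients $\alpha_p$ therefore sum to at least 1.

While $S$ does not fit and $\sum_p\alpha_px_p<1$, raise each $x_p$ at rate $\alpha_p(x_p+1/k)/c_p$. Recompute $T$ and $\alpha$ whenever a page leaves $S$. This process terminates, as $S$ only shrinks.

The set $S\setminus T$ has at most $k$ pages, including $p_t$, and $T$ contributes at most 1 to $\sum_p\alpha_p$. Hence $\sum_p\alpha_p\le k$, and $\sum_pc_px_p$ rises at rate at most 2.

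After a request for $p$, and until the next one, the integral of $\alpha_p$ is at most $c_p\ln(k+1)$. At every moment, the pages missing from the optimal cache have coefficients summing to at least 1. Charging to the evictions of the optimum, the process runs for a total time of at most $\ln(k+1)\cdot\mathrm{OPT}$. So the total weighted change of $y$ is $O(\gamma\log k)\cdot\mathrm{OPT}$.

**Rounding:** Apply Lemma 13 and cache $S\setminus Y$. This set contains $p_t$. First requests cost at most $\mathrm{OPT}$, so the expected cost is $O(\gamma\log k)\cdot\mathrm{OPT}$.

It remains to show that $S\setminus Y$ fits when $S$ does not. In that case $\sum_p\alpha_py_p\ge\gamma$. Pages with $y_p=1$ always lie in $Y$, so the bounds of Lemma 13 also hold after restricting each class to $S$. Since the sizes in a class differ by a factor of at most 2,
$$\frac{w(Y\cap S)}{w(T)}\ge\sum_{i=0}^U\min\Big\{\frac{2^i}{w(T)},1\Big\}\Big(\sum_{p\in S\cap S_i}y_p-1\Big)\ge\frac\gamma2-(U+1)=m+1.$$
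Take a packing of $S\setminus T$ and remove the pages of $Y$ from it. This frees at least $m\cdot w(T)$ space, so some bank gains at least $w(T)$. Put $T\setminus Y$ in that bank. □

## 6 Concluding Remarks

The lower bounds depend on the banks being tight. If each online bank is enlarged by the size of the largest page, the ratio returns to $O(\log k)$: run the algorithm of [1] for a single cache of size $k$, and put each loaded page in the least loaded bank. On the other hand, when $k/m$ is a sufficiently large constant, the integrality noted after Lemma 9 shows that our lower bounds survive an enlargement by a factor of $1+k^{-c}$, for some constant $c$. We have not determined the tradeoff between these extremes.

Two further questions remain open. The first is whether the factor $\log m$ is needed in the bit and fault models. The second is whether two banks admit a polylogarithmic ratio when all sizes are integers in $[1,k/2]$, a case that our lower bounds do not cover.
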